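# The Price of a Hard Budget: Tight Regret for Restless Bandits with Truncated Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit (RMAB), a planner pulls at most $K$ of $N$ Markovian arms at each step. Wang, Xu, Taneja and Tambe (2023) learn the unknown transitions from the first $H$ steps of each of $T$ discounted episodes. For ergodic arms, they bound the regret of a Lagrangian relaxation by $O(NH\sqrt{T\log T})$. We show that no bound of this form holds for the reward collected under the budget. When $H^2\log (HT)\lesssim K\le N/10$ and $T\ge N/K$, the minimax regret is
$$\sqrt{NKT}+\gamma^H(NK^2T^2)^{1/3},$$
up to factors polynomial in $H$ and $\log(NT)$, where $\gamma$ is the discount factor. The lower bound uses two-state arms on which the Whittle index policy is exactly optimal. Even for $K=1$, an exponent below $2/3$ requires a constant exponential in $N$. The upper bound combines optimism with forced exploration at the last observed step.

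## 1 Introduction

An RMAB consists of $N$ controlled Markov chains, called arms, of which at most $K$ can be pulled at a time (Whittle 1988). A typical arm is a patient whose engagement drifts, and a typical pull is a call from a health worker. Exact planning is PSPACE-hard (Papadimitriou and Tsitsiklis 1999), so the usual practice is to pull the $K$ arms of largest Whittle index.

Wang et al. (2023) ask how to do this when the transitions must be learned. Their learner is credited with the discounted reward of an infinite episode but sees only its first $H$ steps. An ergodicity assumption gives every state of every arm probability at least $\varepsilon$ at the end of this window. Their algorithm, UCWhittle, comes with an $O(NH\sqrt{T\log T})$ regret bound for constant $H$.

That bound concerns a Lagrangian objective, in which a constant price per pull replaces the budget. Their experiments enforce the budget and count actual reward. The natural improvement would be a bound of the same form for actual reward.

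**Main contributions.** We show that this improvement is impossible, and we determine what holds instead.

- Every learner has regret $\tilde\Omega(\sqrt{NKT}+\gamma^H(NK^2T^2)^{1/3})$ for $T$ up to $e^{\Omega(K/H^2)}$ (Theorem 7.2). The hard instances are ergodic and satisfy the structural conditions used in the experiments of Wang et al.
- For every budget, no bound $\mathrm{poly}(N)\,T^{2/3-\delta}$ is possible, whatever its dependence on $\varepsilon$, $H$ and $\gamma$ (Theorem 7.3).
- A new algorithm, LastStep, matches the first lower bound on all ergodic instances and nearly matches the second (Theorem 7.5).

In particular, the window that restores the rate $\sqrt{NKT}$ has length $\frac16\log_{1/\gamma}(KT/N)$ to leading order.

## 2 Background

**Online learning for RMABs.** When the learner receives feedback at every rewarded step, the known rates have order $\sqrt T$. Ortner et al. (2012) prove upper and lower bounds of this order. Jung and Tewari (2019) and Akbarzadeh and Mahajan (2022) prove Bayesian upper bounds, the latter against the Whittle index policy and with polynomial dependence on $N$. Wang, Huang and Lui (2020) obtain $T^{2/3}$, but as an upper bound accepted in exchange for speed. We know of no earlier lower bound above order $\sqrt T$ in the model of Wang et al.

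**Lagrangian versus actual reward.** Shisher et al. (2025) extend the Lagrangian analysis to drifting transitions. Ghosh et al. (2022) show that the Whittle index policy can be suboptimal for discounted reward even when the model is known. Our obstacle is statistical, since that policy is optimal on our instances.

**Costly information.** The exponent $2/3$ is familiar when informative actions are known to be suboptimal. Examples are partial monitoring (Cesa-Bianchi, Lugosi and Stoltz 2006), bandits with paid observations (Seldin et al. 2014) and revealing POMDPs (Chen et al. 2023). We use their pay-or-guess argument. Our construction shows that a budget creates this situation among fully observed, ergodic arms. The term $\sqrt{NKT}$ is the usual semi-bandit rate (Kveton et al. 2015).

**Optimism.** Our algorithm sends uncertain transitions to a fictitious high-reward state, following Brafman and Tennenholtz (2002) and Szita and Lőrincz (2008). Its analysis uses a coupling argument of Marton (1996).

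## 3 Restless Bandits and Whittle Index Policy

The arms share a set $\mathcal S$ of $S$ states, actions $\{0,1\}$, and a known reward $R(s,a)\in[0,1]$. Arm $i$ has transition probabilities $P_i(s,a,s')$. Given the current states and actions, the arms move independently. A policy is *feasible* if it pulls at most $K$ arms at every step. From the fixed initial state, its value is
$$J(\pi)=\mathbb E_\pi\sum_{h\ge1}\gamma^{h-1}\sum_i R(s_{h,i},a_{h,i}).$$
Let $J^\star$, $V^\star$ and $Q^\star$ be the optimal value, value function and action-value function over feasible policies. With $\mathrm{gap}(\boldsymbol s,\boldsymbol a)=V^\star(\boldsymbol s)-Q^\star(\boldsymbol s,\boldsymbol a)\ge0$, telescoping gives
$$J^\star-J(\pi)=\mathbb E_\pi\sum_{h\ge 1}\gamma^{h-1}\,\mathrm{gap}(\boldsymbol s_h,\boldsymbol a_h).\tag{1}$$

Now consider one arm that pays a penalty $\lambda$ per pull. The arm is *indexable* if each state has a threshold, its *Whittle index*, such that pulling is optimal for $\lambda$ below the threshold and resting is optimal above it. The *Whittle index policy* pulls the $K$ arms whose current states have the largest indices.

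## 4 Problem Statement: Learning under a Hard Budget

The transitions are unknown. Each of $T$ episodes starts from the same initial state and proceeds as follows.

- The learner chooses a feasible policy $\pi^{(t)}$. It may be randomized and may depend on the whole history of the current episode.
- The learner is credited with $J(\pi^{(t)})$.
- Only the transitions $(\boldsymbol s_h,\boldsymbol a_h,\boldsymbol s_{h+1})$ with $h\le H$ are recorded for later episodes. This is the feedback that UCWhittle uses. We assume $H\ge2$.

**Definition 4.1.** An instance is *$\varepsilon$-ergodic* if $\Pr(s_{h,i}=s)\ge\varepsilon$ for every arm $i$, state $s$, step $h\ge H$ and policy for arm $i$.

We include randomized, history-dependent policies here, because a joint policy looks like one of these to a single arm.

**Definition 4.2.** The *regret* is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\big(J^\star-J(\pi^{(t)})\big)$.

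We call an instance *simple* if:

- $\mathcal S=\{0,1\}$ (bad and good) and $R(s,a)=s$;
- $P_i(s,a,1)$ is nondecreasing in $s$ and in $a$;
- every arm is indexable and the Whittle index policy is optimal.

The first two conditions are those imposed in the experiments of Wang et al. Our lower bounds use only simple instances. Hence all our bounds also hold when the benchmark is the Whittle index policy with known transitions.

Throughout, $L=1/(1-\gamma)$ and $\tau=KT/N$. Thus $\sqrt{NKT}=N\tau^{1/2}$ and $(NK^2T^2)^{1/3}=N\tau^{2/3}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants depending on $S$ and $\gamma$, and factors polynomial in $H$ and $\log(NT)$.

## 5 Backlog Instances: How a Budget Hides Information

A *backlog instance* has states $\{0,1\}$ and reward $R(s,a)=s$, and all arms start in state 0. Its parameters satisfy $r,d\ge0$, $0<u\le\frac12$, $r+u+d\le1$ and $0<\Delta\le u/2$. There are two kinds of arms.

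- Each of $B$ *backlog arms* has $P(0,a,1)=r+ua$ and $P(1,a,0)=d$.
- Each of $n=N-B$ *reserve arms* has $P_i(s,a,1)=\frac12+\Delta\theta_i a$, where $\theta_i\in\{0,1\}$. It is *responsive* if $\theta_i=1$.

The learner may be told everything except $\theta$. We write $|\theta|=\sum_i\theta_i$.

**Lemma 5.1.** *Every backlog instance is simple. Suppose that $Z$ backlog arms are bad, and that a feasible action pulls $j$ reserve arms, of which $g$ are responsive. Then:*

*(a) if $Z\ge K$, its gap is at least $\gamma uj/2$;*

*(b) if $Z\le K-k$ for some $k\ge1$, its gap is at least $\gamma\Delta(\min\{|\theta|,k\}-g)$.*

We will let the backlog absorb the whole budget during the window and release part of it afterwards. The learner then needs to know which reserve arms respond, but every recorded test of one displaces a better pull. A constant penalty cannot produce this effect. A Lagrangian threshold policy pulls a reserve arm at every step or at none.

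To control the backlog, use independent uniform variables $U_{h,i}$ in each episode, and set $s_{h+1,i}=1$ exactly when $U_{h,i}\le P_i(s_{h,i},a_{h,i},1)$. By monotonicity, each arm lies between its never-pulled and always-pulled copies. So the number $Z_h$ of bad backlog arms satisfies
$$\underline Z_h\le Z_h\le\overline Z_h,\tag{2}$$
where $\underline Z_h$ counts the bad always-pulled copies and $\overline Z_h$ counts the bad never-pulled copies. Both are binomial. Both are independent of $\theta$, of earlier episodes and of the learner's randomness.

## 6 LastStep: Optimism with Late Exploration

Step $H$ is the best time to buy information. It is the most heavily discounted recorded step, and ergodicity makes all states available there. Let $\ell=(S+3)\log(2SNHT)$.

**Algorithm 1: LastStep**

*Input:* weights $\kappa_1,\kappa_2,\ldots>0$ and a number $m$ of exploring episodes.

For $t=1,\dots,T$:

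1. Compute the visit counts $N_i(s,a)$ and empirical transitions $\hat P_i(s,a,\cdot)$ from the records.
2. Add to each arm an absorbing state $\top$ with reward 2 under both actions. For each step $h$, set
$$\beta_{h,i}(s,a)=\min\Big\{1,\frac{\kappa_h\ell}{N_i(s,a)}\Big\},\qquad \tilde P_{h,i}=(1-\beta_{h,i})\hat P_i+\beta_{h,i}\,\delta_\top ,$$
with $\beta_{h,i}(s,a)=1$ when the count is zero.
3. Let $\pi$ be a deterministic feasible policy that is greedy for the optimal values of the RMAB $\tilde P$. Take it stationary if $\kappa_h$ is constant.
4. Run $\pi$. If $t\le m$, replace its action at step $H$ by a uniformly random set of $K$ arms.

We use two tunings.

- **Tuning A:** $\kappa_h=\tau^{1/2}$ for $h<H$, $\kappa_h=\tau^{1/3}$ for $h\ge H$, and $m=\lceil T\tau^{-1/3}\rceil$.
- **Tuning B:** $\kappa_h=(\tau\varepsilon^N)^{1/2}$ for all $h$, and $m=0$.

## 7 Regret Analysis

Section 7.1 gives the lower bounds, Section 7.2 the upper bound, and Section 7.3 their consequence for the horizon. Appendix B contains the complete proofs.

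### 7.1 Lower Bounds

Fix backlog parameters with $n\ge8K$, an integer $1\le k\le K$ and a step $h^\star$. Define
$$p=\Pr(\overline Z_{h^\star}\le K-k),\qquad q=\sum_{h\le H}\Pr(\underline Z_h<K).$$
Draw the $\theta_i$ independently with mean $k/(4n)$. Let $\overline{\mathrm{Reg}}$ be a learner's regret averaged over $\theta$. Let $M$ be its expected total number of recorded pulls of reserve arms, under the same average.

**Proposition 7.1 (Pay or guess).**

*(i) $\overline{\mathrm{Reg}}\ge\gamma^H\frac u2(M-qKT)$.*

*(ii) If $\Delta^2(2M/n+h^\star)\le\frac1{32}$, then $\overline{\mathrm{Reg}}\ge\gamma^{h^\star}pkT\Delta/16$.*

*(iii) If $\Delta^2(h^\star+qT)\le\frac1{64}$, then*
$$\overline{\mathrm{Reg}}\ge\min\Big\{\frac{\gamma^{h^\star}pkT\Delta}{16},\ \frac{\gamma^Hun}{512\Delta^2}\Big\}.$$

**Theorem 7.2 (Large budgets).** *Let $N\ge10K$, $T\ge N/K$ and $K\ge512H^2\log(HT)$. For every learner there is a simple $\frac1{10}$-ergodic instance on which*
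$$\mathrm{Reg}(T)\ge 2^{-20}\gamma\left(\sqrt{\frac{NKT}{H}}+\frac{\gamma^H}{H^3}(NK^2T^2)^{1/3}\right).$$

*Proof sketch.* For the second term, we make the mean backlog cross $K$ between steps $H$ and $H+1$. Concentration gives $q\le1/T$ and $p\ge\frac12$, with $k$ of order $K/H$. We then take $\Delta$ proportional to $\tau^{-1/3}$. The first term uses reserve arms alone. ∎

**Theorem 7.3 (Every budget).** *For each $\delta\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, with a constant $c=c(\varepsilon,H,\gamma)>0$. For all $K\ge1$, $N\ge10K$, $T\ge1$ and every learner, some simple $\varepsilon$-ergodic instance has*
$$\mathrm{Reg}(T)\ge c\sqrt T\,\min\big\{T^{1/6},\ \varepsilon^{-(N-10K)/2}\big\}^{1-\delta}.$$

*Proof sketch.* We make each backlog arm good with probability $O(\varepsilon)$ in the window and $1-O(\varepsilon)$ much later. Each additional backlog arm multiplies our bound on $q$ by $O(\varepsilon)$, but our bound on $p$ only by $1-O(\varepsilon)$. ∎

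Both proofs use priors that are independent across arms. The bounds therefore also apply to Bayesian regret under such priors.

### 7.2 Upper Bound

For distributions $\mu,\nu$, let $D(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. For a policy $\sigma$ run in the true model, let
$$\bar\beta_h(\sigma)=\mathbb E_\sigma\sum_i\beta_{h,i}(s_{h,i},a_{h,i}).$$

**Theorem 7.4 (Per-episode regret).** *Suppose that $D(\hat P_i(s,a,\cdot),P_i(s,a,\cdot))\le\ell/N_i(s,a)$ whenever $N_i(s,a)\ge1$. Then the policy $\pi$ from line 3 satisfies*
$$J^\star-J(\pi)\le\sum_{h\ge1}\gamma^h\Big(3L\,\bar\beta_h(\pi)+\frac{25L^4Kh}{\kappa_h}\Big).$$

*Proof sketch.* Adding the errors of all arms would put $N$ in place of $K$. To avoid this, we split the optimistic value into the value of never pulling and the gain from pulling. Errors in the first part largely cancel between $\pi$ and the optimal policy, since each touches at most $Kh$ arms by step $h$. The gain satisfies a one-sided Lipschitz condition with constant $O(\sqrt K)$. ∎

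**Theorem 7.5.** *Let $K\le N/2$ and $T\ge N/K$. On every $\varepsilon$-ergodic instance, LastStep has regret*
$$\tilde O\Big(\sqrt{NKT}+\varepsilon^{-1}\gamma^H(NK^2T^2)^{1/3}\Big)\quad\text{with Tuning A,}$$
$$\tilde O\big(\varepsilon^{-N/2}\sqrt{NKT}\big)\quad\text{with Tuning B.}$$

*Proof sketch.* In the window, the terms $\bar\beta_h$ are summed by counting visits. Beyond it, Tuning A bounds them using the forced samples. Tuning B uses the fact that every joint state has probability at least $\varepsilon^N$ at step $H$. ∎

For fixed $H$ and $\varepsilon$, the better tuning gives regret $\sqrt T\min\{T^{1/6},\varepsilon^{-N/2}\}$, up to factors polynomial in $N$ and $\log T$. Theorem 7.3 shows that both exponents, $1/6$ and $N/2$, are asymptotically sharp as $\varepsilon\to0$ and $K/N\to0$.

### 7.3 Choice of Horizon

Theorems 7.2 and 7.5 together give the minimax rate.

**Corollary 7.6.** *Fix $S\ge2$, $\gamma$ and $\varepsilon\le\frac1{10}$. Under the conditions of Theorem 7.2, the minimax regret over $\varepsilon$-ergodic instances with at most $S$ states is*
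$$\tilde\Theta\Big(\sqrt{NKT}+\gamma^H(NK^2T^2)^{1/3}\Big).$$

For $H=\lceil a\log_{1/\gamma}\tau\rceil$, this equals $N\tau^{\max\{1/2,\,2/3-a\}}$ up to logarithms. The square-root rate is therefore attainable exactly when $a\ge\frac16$. Ignoring the unobserved steps costs order $\gamma^HKT$, which would require a window three times as long.

## 8 Conclusion

Ergodicity makes every state of every arm visible in a short window. It does not make every decision visible, because the competition for the budget changes over an episode. A constant Lagrangian penalty removes this change and permits $\sqrt T$ regret. For actual reward, the best exponent is $2/3$ unless the window grows logarithmically or the number of episodes is exponentially large.

## Appendix A: Limitations

LastStep calls an exact planner, so Theorem 7.5 makes no claim about running time. The lower bounds require that the reward earned after the window is not reported to the learner. They do not contradict the theorems of Wang et al., which concern a different objective.

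We have not optimized the constants, the powers of $H$, or the dependence of Corollary 7.6 on $S$, $L$ and $\varepsilon$. For a fixed $\varepsilon$ and $K\ll\log T\ll N$, we do not determine the exact exponent of $T$. We show only that it is at most $2/3$ and tends to $2/3$ as $\varepsilon\to0$.

## Appendix B: Full Proofs

### B.1 Backlog Instances (Lemma 5.1)

The transitions are monotone because $r+u\le1-d$.

Reserve states do not affect the future, and the backlog arms are interchangeable. Hence $V^\star(\boldsymbol s)=F(Z)+\sum_{i\text{ reserve}}s_i$ for some function $F$. Value iteration preserves monotonicity in $\boldsymbol s$. So turning a bad arm into a good one raises $Q^\star(\boldsymbol s,\boldsymbol a)$ by at least its immediate reward, for every $\boldsymbol a$. Thus $F(Z-1)\ge F(Z)+1$.

Suppose an action pulls $z$ bad backlog arms and $g$ responsive arms. Other pulls have no effect, so
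$$Q^\star(\boldsymbol s,\boldsymbol a)=\textstyle\sum_is_i+\gamma\big(n/2+\Delta g+f(z)\big),$$
where $f(z)$ is the expected next value of $F$. Pulling one more bad arm raises its recovery probability by $u$. Therefore $f(z+1)-f(z)\ge u$.

Let $z^\star=\min\{Z,K\}$ and $g^\star=\min\{|\theta|,K-z^\star\}$. An action with counts $(z^\star,g^\star)$ beats one with counts $(z,g)$ by at least
$$\gamma\big(u(z^\star-z)+\Delta(g^\star-g)\big).\tag{3}$$
Feasibility gives $z\le z^\star$ and $g-g^\star\le z^\star-z$. So (3) is nonnegative and $(z^\star,g^\star)$ is optimal.

If $Z\ge K$, then $g^\star=0$ and $g\le j\le z^\star-z$, which gives (a). If $Z\le K-k$, then $g^\star\ge\min\{|\theta|,k\}$, which gives (b).

It remains to compute the indices. Under penalty $\lambda$, the advantage of pulling is $\gamma\Delta\theta_i-\lambda$ for a reserve arm and $-\lambda$ for a good backlog arm. For a bad backlog arm it is $\alpha=\gamma uw-\lambda$, where $w$ is the difference between the values of the good and bad states. The Bellman equation gives
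$$w=1+(-\lambda)_++\gamma(1-r-d)w-\alpha_+ .$$
With $W=\gamma u/(1-\gamma(1-r-d))$, this becomes
$$\alpha+W\alpha_+=W\big(1+(-\lambda)_+\big)-\lambda.$$
So $\alpha$ has the sign of $W-\lambda$, and every arm is indexable. Bad backlog arms have index $W\ge\gamma u$, responsive arms have index $\gamma\Delta<W$, and all others have index 0. The Whittle index policy therefore attains $(z^\star,g^\star)$ under any tie-breaking. ∎

### B.2 Pay or Guess (Proposition 7.1)

**(i)** The expected number of recorded pulls at steps with $\underline Z_h<K$ is at most $qKT$. By (1), (2) and Lemma 5.1(a), every other recorded reserve pull costs at least $\gamma^Hu/2$.

**(ii)** Fix an episode and condition throughout on the event $\overline Z_{h^\star}\le K-k$ in that episode. This changes neither the law of $\theta$ nor that of earlier episodes. Let $\rho=k/(4n)$, and let $a_i$ indicate that reserve arm $i$ is pulled at step $h^\star$.

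Markov's inequality gives $\Pr(\sum_{j\ne i}\theta_j\ge k)\le\frac14$. Hence
$$\mathbb E\min\{|\theta|,k\}\ge\sum_i\Pr\Big(\theta_i=1,\ \sum_{j\ne i}\theta_j<k\Big)\ge\frac{3k}{16}.\tag{4}$$

Compare the laws of the learner's information at step $h^\star$ under $\theta_i=0$ and under $\theta_i=1$. Given the other coordinates of $\theta$, they differ only through observed pulls of arm $i$. Each such pull contributes Kullback–Leibler divergence $-\frac12\log(1-4\Delta^2)\le4\Delta^2$.

Let $M_i$ be the total number of recorded pulls of arm $i$. Since $\rho\le\frac12$, we have $\mathbb E[M_i\mid\theta_i=0]\le2\mathbb EM_i$, where these two expectations are taken without conditioning on the backlog event. The current episode adds at most $h^\star$ pulls. By the chain rule and convexity, the divergence is at most $4\Delta^2(2\mathbb EM_i+h^\star)$. Pinsker's inequality gives
$$\Pr(a_i=1\mid\theta_i=1)\le\Pr(a_i=1\mid\theta_i=0)+\sqrt{2\Delta^2(2\mathbb EM_i+h^\star)}.$$

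Sum over $i$. The first terms total at most $K/(1-\rho)\le2K\le n/4$. By Jensen's inequality and the hypothesis, the second terms total at most $n/4$. So the expected number of responsive arms pulled is at most $\rho n/2=k/8$.

By (4) and Lemma 5.1(b), the conditional expected gap at step $h^\star$ is at least $\gamma\Delta k/16$. Multiply by $p\gamma^{h^\star-1}$ and sum over episodes using (1).

**(iii)** If $M\le n/(128\Delta^2)$, then (ii) applies. Otherwise, use (i) together with $qKT\le K/(64\Delta^2)\le n/(512\Delta^2)$. ∎

### B.3 Lower Bound for Large Budgets (Theorem 7.2)

From step 2 onward, a reserve arm is in each state with probability at least $\frac14$. So ergodicity needs checking only for backlog arms.

**First term.** Take $B=0$, $u=\frac12$, $r=d=0$, $k=K$, $h^\star=1$ and $\Delta=(96H\tau)^{-1/2}$. Then $p=1$. Also $M\le HKT$, so $2M/n+1\le3H\tau$. Proposition 7.1(ii) gives regret at least $\gamma\sqrt{NKT/H}/160$.

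**Second term.** Take $r=d=1/(4H)$ and $u=1/(64H^2)$. A never-pulled backlog arm is bad at step $h$ with probability
$$x_h=\tfrac12+\tfrac12\big(1-\tfrac1{2H}\big)^{h-1}.$$
Since $\frac12\le(1-\frac1{2H})^{H-1}\le e^{-1/4}$, we have $\frac34\le x_H\le\frac9{10}$ and $x_H-x_{H+1}\ge\frac1{8H}$.

An always-pulled arm is bad with probability at least $d/(r+u+d)\ge\frac13$ at every step. By the coupling behind (2), the instance is $\frac1{10}$-ergodic. The two copies separate with probability at most $u$ per step. So for $h\le H$ the always-pulled copy is bad with probability at least $x_H-\frac1{64H}$.

Set
$$\xi=x_H-\tfrac1{16H},\qquad B=\lceil K/\xi\rceil,\qquad k=\lfloor K/(64H)\rfloor\ge1,\qquad h^\star=H+1.$$
Then $K\le B\le2K$, so $n\ge8K$ and $n\ge N/2$. Using $K\le B\xi\le K+1$ and $k+1\le B/(32H)$, we obtain
$$\mathbb E\underline Z_h\ge K+\frac B{32H}\quad(h\le H),\qquad\mathbb E\overline Z_{H+1}\le K-k-\frac B{32H}.$$
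By Hoeffding's inequality, each one-sided deviation of size $B/(32H)$ has probability at most $e^{-B/(512H^2)}\le1/(HT)$. Thus $q\le1/T$ and $p\ge\frac12$.

Take $\Delta=\frac u2\tau^{-1/3}$. Then $\Delta^2(H+2)\le\frac1{64}$, so Proposition 7.1(iii) applies. Since $k\ge K/(128H)$, it gives
$$\overline{\mathrm{Reg}}\ge\min\Big\{2^{-19}\gamma^{H+1}H^{-3},\ \tfrac14\gamma^HH^2\Big\}N\tau^{2/3}=2^{-19}\gamma^{H+1}H^{-3}N\tau^{2/3}.$$
The larger of our two lower bounds is at least half their sum. ∎

### B.4 Lower Bound for Every Budget (Theorem 7.3)

Let $\alpha=8\varepsilon\le\frac14$, $r=u=\alpha/(2H)$ and $d=\alpha r/2$.

An always-pulled backlog arm is bad with probability at least $d/(r+u+d)\ge\alpha/5$ at every step. At each step $h\le H$, it is good with probability at most $H(r+u)=\alpha$.

A never-pulled backlog arm is good at step $h$ with probability $\frac r{r+d}(1-(1-r-d)^{h-1})$. For $h\ge H$ this is at least $r(H-1)/2\ge\varepsilon$. Hence the instance is $\varepsilon$-ergodic. The same probability tends to $r/(r+d)\ge1-\alpha/2$, so it is at least $1-\alpha$ at some step $h^\star=h^\star(\varepsilon,H)$.

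Let $j$ be the largest integer in $[0,N-10K]$ with $\varepsilon^{-j}\le T^{1/3}$. Take $B=2K+j$ and $k=1$, so that $n\ge 8K$. Put $y=(2\alpha)^{-j}$, which lies in $[1,T^{1/3}]$.

The event $\underline Z_h<K$ requires more than $K+j$ good arms. Therefore
$$q\le H\,2^{B}\alpha^{K+j}=H(4\alpha)^K(2\alpha)^j\le H/y.$$
At step $h^\star$, Markov's inequality shows that fewer than $K$ of the first $2K$ never-pulled copies are bad with probability at least $1-2\alpha\ge\frac12$. The other $j$ are all good with probability at least $(1-\alpha)^j$. Hence $p\ge\frac12(1-\alpha)^j$.

Take $\Delta=c_1\sqrt{y/T}$, where $c_1=\min\{u/2,\ (64(h^\star+H))^{-1/2}\}$. Proposition 7.1(iii) applies. For some $c_2=c_2(\varepsilon,H,\gamma)>0$, it gives
$$\overline{\mathrm{Reg}}\ge c_2\min\big\{(1-\alpha)^j\sqrt{yT},\ T/y\big\}=c_2\sqrt T\Big(\frac{1-8\varepsilon}{4\sqrt\varepsilon}\Big)^j,$$
where the equality uses $y^3\le T$. For small enough $\varepsilon_0$, the last base is at least $\varepsilon^{-(1-\delta)/2}$. Finally, the choice of $j$ gives $\varepsilon^{-j}\ge\varepsilon\min\{T^{1/3},\varepsilon^{-(N-10K)}\}$. ∎

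### B.5 Supplementary Lemma

**Lemma B.1.** *Consider an RMAB with rewards in $[0,2]$ and possibly step-dependent transitions $P_{h,i}$. Let $V_h$ be its optimal value from step $h$, and let $v_{h,i}$ be the value of never pulling arm $i$. Define the gain $G_h(\boldsymbol x)=V_h(\boldsymbol x)-\sum_iv_{h,i}(x_i)$.*

*(a) From a common state and step, the values of two feasible policies differ by at most $4KL^2$.*

*(b) For product distributions $\mu=\prod_i\mu_i$ and $\nu=\prod_i\nu_i$,*
$$|\mathbb E_\mu G_h-\mathbb E_\nu G_h|\le4L^2\sqrt{K\textstyle\sum_iD(\mu_i,\nu_i)}.$$

*Proof.* Define
$$A_{h,i}(s)=R(s,1)+\gamma\sum_{s'}P_{h,i}(s,1,s')v_{h+1,i}(s')-v_{h,i}(s).$$
Then $|A_{h,i}|\le2L$. By telescoping, the value of any policy from $\boldsymbol x$ at step $h$ is
$$\sum_iv_{h,i}(x_i)+\mathbb E\sum_{j\ge h}\gamma^{j-h}\sum_ia_{j,i}A_{j,i}(s_{j,i}).\tag{5}$$
For a feasible policy, the second term has absolute value at most $2KL^2$. This proves (a).

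Let $w_i(\boldsymbol x)$ be the expected discounted number of pulls of arm $i$ under an optimal policy from $\boldsymbol x$. We have $w_i\le L$ and $\sum_iw_i\le KL$, so $\sum_iw_i^2\le KL^2$.

From another state $\boldsymbol y$, use the following feasible policy. For each $i$ with $x_i\ne y_i$, simulate a copy of arm $i$ started at $x_i$. Run the optimal policy from $\boldsymbol x$ on these copies and the remaining real arms, and never pull the replaced real arms. By (5),
$$G_h(\boldsymbol x)-G_h(\boldsymbol y)\le2L\sum_iw_i(\boldsymbol x)\mathbf 1\{x_i\ne y_i\}.$$

Couple $X\sim\mu$ and $Y\sim\nu$ by independent maximal couplings of their coordinates. Then $\Pr(X_i\ne Y_i\mid X)=(1-\nu_i(X_i)/\mu_i(X_i))_+$. By Cauchy–Schwarz,
$$\mathbb E_\mu G_h-\mathbb E_\nu G_h\le2L^2\sqrt K\Big(\sum_i\sum_{x:\,\mu_i(x)>\nu_i(x)}\frac{(\mu_i(x)-\nu_i(x))^2}{\mu_i(x)}\Big)^{1/2}.$$
Each summand is at most $4(\sqrt{\mu_i(x)}-\sqrt{\nu_i(x)})^2$. Exchanging $\mu$ and $\nu$ completes (b). ∎

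### B.6 Per-Episode Regret (Theorem 7.4)

Let $V_h=\sum_iv_{h,i}+G_h$ be the decomposition of Lemma B.1 for the model $\tilde P$. For a joint kernel $P$, write $PV(\boldsymbol s,\boldsymbol a)$ for the expected next value of $V$. Telescoping in the true model and applying the Bellman equation of $\tilde P$ gives, for every feasible $\sigma$,
$$J(\sigma)-V_1(\boldsymbol s_1)\le\sum_h\gamma^h\,\mathbb E_\sigma\big[(P-\tilde P_h)V_{h+1}(\boldsymbol s_h,\boldsymbol a_h)\big].\tag{6}$$
Equality holds for $\sigma=\pi$.

Define $P'_{h,i}(s,a,\cdot)$ to be the empirical row when $\beta_{h,i}(s,a)<1$, and the true row otherwise. In every row,
$$\tilde P_{h,i}=(1-\beta_{h,i})P'_{h,i}+\beta_{h,i}\delta_\top,\qquad D(P'_{h,i},P_i)\le\beta_{h,i}/\kappa_h.\tag{7}$$

**The effect of $\top$.** Moving one arm from an ordinary state to $\top$ raises $V_{h+1}$ by at least 1 and at most $2L$. To see this, let either system simulate the differing arm and copy the other system's optimal policy. An arm at $\top$ earns 2 at every step. The other version earns at most 1 at the first step and between 0 and 2 afterwards.

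Replacing $P'_{h,i}$ by $\tilde P_{h,i}$ one arm at a time therefore gives
$$\sum_i\beta_{h,i}(s_i,a_i)\le(\tilde P_h-P'_h)V_{h+1}(\boldsymbol s,\boldsymbol a)\le2L\sum_i\beta_{h,i}(s_i,a_i).$$
Let $\pi^\star$ be optimal in the true model. Subtracting the two cases of (6) yields
$$J^\star-J(\pi)\le\sum_h\gamma^h\big(E_h-\bar\beta_h(\pi^\star)+2L\bar\beta_h(\pi)\big),\tag{8}$$
where
$$E_h=(\mathbb E_{\pi^\star}-\mathbb E_\pi)\big[(P-P'_h)V_{h+1}(\boldsymbol s_h,\boldsymbol a_h)\big].$$
Put $b_h=\bar\beta_h(\pi^\star)+\bar\beta_h(\pi)$. We bound the contributions of the two parts of $V_{h+1}$ to $E_h$ separately.

**The never-pull part.** Let $\mu^\sigma_{h,i}$ be the law of $(s_{h,i},a_{h,i})$ under $\sigma$. Arm $i$ can be coupled with a never-pulled copy until its first pull, and at most $Kh$ arms have been pulled by step $h$. Comparing both policies with the never-pull policy gives
$$\sum_i\|\mu^{\pi^\star}_{h,i}-\mu^\pi_{h,i}\|_1\le4Kh.$$
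Let $e_i=(P_i-P'_{h,i})v_{h+1,i}$. Total variation distance is at most $\sqrt D$, and $v_{h+1,i}\in[0,2L]$. So (7) gives $e_i^2\le4L^2\beta_{h,i}/\kappa_h$. By Cauchy–Schwarz,
$$\sum_{i,s,a}(\mu^{\pi^\star}_{h,i}-\mu^\pi_{h,i})\,e_i\le\sqrt{4Kh}\,\Big(\sum_{i,s,a}(\mu^{\pi^\star}_{h,i}+\mu^\pi_{h,i})\,e_i^2\Big)^{1/2}\le4L\sqrt{Khb_h/\kappa_h}.$$

**The gain part.** Given $(\boldsymbol s,\boldsymbol a)$, both $P$ and $P'_h$ are product distributions. By Lemma B.1(b), (7) and Jensen's inequality, this part contributes at most
$$4L^2\sqrt{K/\kappa_h}\Big(\sqrt{\bar\beta_h(\pi^\star)}+\sqrt{\bar\beta_h(\pi)}\Big)\le6L^2\sqrt{Kb_h/\kappa_h}.$$

Together,
$$E_h\le10L^2\sqrt{Khb_h/\kappa_h}\le b_h+25L^4Kh/\kappa_h.$$
Substituting in (8) cancels $\bar\beta_h(\pi^\star)$ and proves the theorem. ∎

### B.7 Regret of LastStep (Theorem 7.5)

**Confidence event.** The empirical distribution $\hat\mu$ of $j$ independent samples from a distribution $\mu$ on $S$ points satisfies
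$$\Pr\big(\mathrm{KL}(\hat\mu\|\mu)>x\big)\le(j+1)^Se^{-jx}$$
(Cover and Thomas 2006, Theorem 11.2.1). Also $D\le\mathrm{KL}$. Apply this with $x=\ell/j$ to the first $j\le HT$ samples of each of the $2SN$ rows. A union bound shows that the hypothesis of Theorem 7.4 holds in all episodes with probability at least $1-1/T$.

By Lemma B.1(a), a failure event of probability at most $1/T$ adds at most $4KL^2$ to the regret. The first episode also adds at most $4KL^2$.

**Counting visits.** Fix a row. Let $c_t\le H$ be its number of recorded visits in episode $t$, and let $C_t=\sum_{t'<t}c_{t'}$. Considering $C_t\ge H$ and $C_t<H$ separately gives
$$\min\{1,\kappa\ell/C_t\}\le\frac{2(\kappa\ell+H)}{C_t+H}.$$
Moreover, $\sum_tc_t/(C_t+H)\le\sum_{j\le HT}1/j\le\ell$.

Let $I\subseteq\{1,\dots,H\}$ be an initial segment of steps on which $\kappa_h=\kappa\ge1$ and the learner always follows $\pi$. Summing over rows gives
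$$\mathbb E\sum_t\sum_{h\in I}\bar\beta_h(\pi)\le4SN(\kappa\ell+H)\ell=\tilde O(N\kappa).\tag{9}$$
Here $\pi$ and $\beta$ are those of episode $t$.

**Tuning A.** By (9), the steps $h<H$ contribute $\tilde O(N\tau^{1/2}+KT\tau^{-1/2})=\tilde O(N\tau^{1/2})$ to the sum of the bounds in Theorem 7.4.

In an exploring episode, row $(i,s,a)$ is sampled at step $H$ with conditional probability at least $p_a$, where $p_1=\varepsilon K/N$ and $p_0=\varepsilon/2$. The number $X$ of these samples after $j$ exploring episodes satisfies $\mathbb Ee^{-X}\le e^{-jp_a/2}$. Hence $X+\ell\ge jp_a/2$ except with probability $e^{-\ell}$. By a union bound, this holds for all rows and all $j\le m$ with probability at least $1-1/T$.

On this event, fix $t\ge2$ and let $j=\min\{t-1,m\}$. For $h\ge H$, since $\kappa_h=\tau^{1/3}\ge1$,
$$\beta_{h,i}(s,a)\le\frac{2\tau^{1/3}\ell}{N_i(s,a)+\ell}\le\frac{4\tau^{1/3}\ell}{jp_a}.$$
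At most $K$ arms are active and at most $N$ are passive. So $\bar\beta_h(\pi)\le12N\tau^{1/3}\ell/(\varepsilon j)$. The sum of $1/j$ over $t\ge2$ is at most $\ell+T/m\le\ell+\tau^{1/3}$. The steps $h\ge H$ therefore contribute
$$\tilde O\big(\gamma^H(N\tau^{2/3}/\varepsilon+KT\tau^{-1/3})\big)=\tilde O(\gamma^HN\tau^{2/3}/\varepsilon).$$

Finally, an exploring policy agrees with $\pi$ before step $H$. By Lemma B.1(a), exploration costs at most $4\gamma^{H-1}KL^2m=\tilde O(\gamma^HN\tau^{2/3})$ in total. Adding these terms proves the first bound.

**Tuning B.** If $\tau\varepsilon^N<1$, the trivial bound $4KL^2T=4L^2N\tau$ suffices. Assume therefore that $\kappa=(\tau\varepsilon^N)^{1/2}\ge1$.

Fix a joint state $\boldsymbol x$. Let $\phi_{h,i}(s)$ be the minimum, over policies for arm $i$, of the probability of being in $x_i$ at step $H$ when starting from $s$ at step $h$. The arms move independently, so $\prod_i\phi_{h,i}(s_{h,i})$ is a submartingale for $h\le H$ under every joint policy. It starts at $\varepsilon^N$ or more and ends at $\mathbf 1\{\boldsymbol s_H=\boldsymbol x\}$. Hence $\Pr(\boldsymbol s_H=\boldsymbol x)\ge\varepsilon^N$.

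Under this tuning, $\pi$ and $\beta$ do not depend on the step. So for every $h$,
$$\bar\beta_h(\pi)\le\max_{\boldsymbol x\in\mathcal S^N}\sum_i\beta_{H,i}(x_i,\pi_i(\boldsymbol x))\le\varepsilon^{-N}\bar\beta_H(\pi).$$
Theorem 7.4 and (9), with $I=\{1,\dots,H\}$, now give regret
$$\tilde O(\varepsilon^{-N}N\kappa+KT/\kappa)=\tilde O(\varepsilon^{-N/2}\sqrt{NKT}).\qquad∎$$
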